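# How far noisy-or and mean reach in recursive relational Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaeger's completeness theorem for recursive relational Bayesian networks needs tailor-made combination functions, whereas his models and his inference algorithm use only *noisy-or* and *mean*. We ask which other multilinear combination functions these two can simulate, and how much recursion this takes. The arguments are root atoms, and predefined relations may be chosen freely for each domain size $n$.

The answer is given by one parameter $\Lambda_n$, read off from the finite differences of the function's probability table. Assume that all entries other than 0 and 1 keep an inverse quasi-polynomial distance from 0 and 1. Then, for error at most $2^{-n}$, the optimal length of dependency chains is $\Theta(1+\log\Lambda_n/\log\log n)$. A single probability formula suffices exactly when $\Lambda_n$ is polylogarithmic. The error can be made zero if the entries are rationals with denominators dividing $(n^{O(1)})!$. This extends the classical description of the symmetric Boolean functions in $\mathrm{AC}^0$ to probabilities.

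We also show that conditional proportions with a random condition, which appeared to need further combination functions, are exactly definable from *noisy-or*, *mean* and a linear order. Without predefined relations they are not.

**Keywords:** relational Bayesian networks, combination functions, expressiveness, bounded depth circuits

## 1. Introduction

### 1.1. From two combination functions to all

Consider a plant with $n$ sensors that is shut down with probability $f_n(k)$ when $k$ of them report a fault. If $f_n(k)=1-0.9^k$, the dependency is a *noisy-or*. If $f_n(k)=k/n$, it is a *mean*. A modeller may just as well want a logistic function of $k/n$, a majority vote, or a risk that starts to rise once half of the sensors have reported.

In the recursive relational Bayesian networks (RRBNs) of Jaeger [7], each of these can be declared a new combination function. His completeness theorem [7, theorem 3.1] rests on this freedom. His design goal, however, is a language with few primitives, and his modelling examples and network size bound [7, section 3.1 and theorem 4.12] concern *noisy-or* and *mean* alone.

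He names one construct that seems to lie beyond his inference method: the proportion of objects satisfying $\phi$ among those satisfying $\psi$, where $\psi$ is itself random [7, section 3.1.3]. We show that on ordered domains this construct needs no new primitive. The actual boundary is a smoothness condition. To exponential precision, the logistic function of $k/n$ needs no recursion at all. Some infinitely differentiable functions of $k/n$ need as much recursion as parity.

### 1.2. Earlier work

Buchman and Poole [4] study which aggregators can be represented in undirected relational models. Koponen and Weitkämper [9] compare directed frameworks by asymptotic elimination of continuous aggregation functions. Their equivalences hold with probability tending to 1. We require agreement on every instantiation of the arguments.

The closest results come from circuit complexity. A symmetric Boolean function has polynomial size circuits of bounded depth iff it is constant outside polylogarithmically many weights at either end [3,5,6]. Work on the coin problem determines how small a change of bias such circuits can detect; see [2,10,12]. That is information about first differences. Tal's Fourier tail bound [14] gives information of all orders, and it is the basis of our lower bound. Bounds on derivatives of multilinear extensions of circuits also appear in [13]. Kane, Ostuni and Wu [8] classify the symmetric distributions that circuits of bounded locality can approximately sample, which is a different problem. We know of no earlier criterion that is both necessary and sufficient for symmetric acceptance probabilities.

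Our theorem has a counterpart in the work of Nacu and Peres [11]. They show that a coin of bias $g(p)$ can be simulated from a $p$-coin, with exponential tails for the number of tosses, essentially iff $g$ is analytic. We borrow their plan of obtaining a linear function first and then using power series. Their simulation has no depth restriction, so we have to obtain the linear function differently.

### 1.3. Outline

Section 2 states the main theorem. Section 3 treats conditional proportions. Sections 4 and 5 contain the lower bound and the matching construction.

## 2. Networks and tables

We recall the definitions of [7]. There are probabilistic relations $R$ and predefined relations $S$. A *probability formula* is one of the following:

- a constant in $[0,1]$;
- the indicator of an $R$-atom;
- a convex combination $F_1F_2+(1-F_1)F_3$;
- an expression $\mathit{comb}\{F_1,\dots,F_l\mid \mathbf w;\,c(\mathbf v,\mathbf w)\}$, with $c$ a quantifier free $S$-formula.

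The last applies $\mathit{comb}$ to the multiset of values of the $F_i$ at all tuples $\mathbf w$ satisfying $c$. An RRBN assigns one formula to each relation in $R$. Over a finite $S$-structure it defines a Bayesian network on the ground atoms, provided their dependency graph is acyclic.

We call formulas and RRBNs *elementary* if their only combination functions are $\textit{n-o}\{q_i\}=1-\prod_i(1-q_i)$ and *mean*. Both are 0 on the empty multiset. Indicators of first-order formulas are elementary [7, section 3.1.2]. So are products of elementary formulas over first-order definable index sets.

A *table* is a sequence $f$ of functions $f_n:\{0,\dots,n\}\to[0,1]$. By [7, theorem 4.5], the multilinear combination functions are exactly those of the form
$$\mathit{comb}\{p_1,\dots,p_n\}=E\,f_n(X_1+\dots+X_n),$$
with independent $X_i$ of bias $p_i$. By [7, theorem 4.8], the $X_i$ may be introduced as auxiliary nodes. We therefore work with tables.

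Throughout, $n$ is sufficiently large and $\log$ is to base 2. We often omit the index $n$.

**Definition 2.1.** A *realization* consists of one elementary RRBN and an $S$-structure $\mathcal D_n$ of size $n$ for each $n$, with acyclic dependency graph. The RRBN has a unary relation $\mathtt x$ whose atoms have no parents, a nullary relation $\mathtt y$, and possibly auxiliary relations.

- Its *error* for $f$ is the maximum of $|P(\mathtt y\mid x)-f_n(|x|)|$ over all instantiations $x$ of $\mathtt x$, where $|x|$ counts the true atoms.
- Its *depth* is the length of a longest path in the dependency graph, taken to be at least 1.
- It is *direct* if it has no auxiliary relations, so that a single formula computes $P(\mathtt y\mid x)$.

Write $\Delta f(k)=f(k+1)-f(k)$, and put
$$\kappa(k)=\min\{k,n-k\},\qquad \mu_f(k)=\min\{f(k),1-f(k)\}.$$

**Definition 2.2.** The *roughness* $\Lambda_n$ of $f_n$ is the least integer $L\ge2$ such that
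$$|\Delta^r f(k)|\le\mu_f(k)\left(\frac{rL}{\kappa(k)}\right)^{r}\qquad\text{whenever }1\le r\le\kappa(k)/L. \tag{1}$$

Condition (1) persists when $L$ increases, and it is vacuous for $L>n/2$. Thus $\Lambda_n\le n$.

**Definition 2.3.** A table is *tame* if, for some constant $a$, each $\mu_f(k)$ is either 0 or at least $2^{-(\log n)^a}$. A family of numbers depending on $n$ has *small denominators* if, for some constant $a$, all are integer multiples of $1/(n^a)!$.

**Theorem 2.4.** Let $f$ be a table, and $H_n=1+\log\Lambda_n/\log\log n$.

(a) If $f$ is tame, every realization with error at most $2^{-n}$ has depth $\Omega(H_n)$.

(b) For every constant $c$, there is a realization with error at most $2^{-n^c}$, depth $O(H_n)$ and rational constants. If $\Lambda_n=(\log n)^{O(1)}$, it can be taken to be direct.

(c) If $f$ is tame and has small denominators, then (b) holds with error 0.

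**Example 2.5.** Let $f$ be 0,1-valued. Then $f_n$ is constant on $[\Lambda_n,n-\Lambda_n]$. Conversely, constancy on $[t,n-t]$ with $t\ge1$ gives $\Lambda_n\le2t$. So polylogarithmic roughness is the criterion of [3,5,6]. Majority and parity need depth $\Theta(\log n/\log\log n)$, and by (b) no table needs more.

**Example 2.6.** Let $f_n(k)=g(k/n)$, where $g:[0,1]\to(0,1)$ satisfies $|g^{(r)}|\le(Cr\log^b(r+1))^r$ for all $r\ge1$. Since $|\Delta^rf|\le n^{-r}\max|g^{(r)}|$, we have $\Lambda_n=O(\log^b n)$. This covers all analytic $g$, in particular logistic functions.

**Example 2.7.** Let $g(p)=\frac12$ for $p\le\frac12$, and $g(p)=\frac12+\frac14e^{-1/(p-1/2)}$ otherwise. This function is infinitely differentiable. For $f_n(k)=g(k/n)$, put $w=\lfloor n/(100\Lambda_n)\rfloor$ and $k=\lfloor n/2\rfloor-w$. The differences at $k$ of orders $1,\dots,w$ vanish, and $\kappa(k)\ge n/4$. If $w\ge1$, Newton's formula and (1) give
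$$\tfrac14e^{-n/w}\le f(k+3w)-\tfrac12=\sum_{w<r\le3w}\binom{3w}{r}\Delta^rf(k)\le\sum_{r>w}\Big(\frac{12e}{100}\Big)^r\le3^{-w}.$$
Hence $w=O(\sqrt n)$ and $\Lambda_n=\Omega(\sqrt n)$. Error $2^{-n}$ requires depth $\Omega(\log n/\log\log n)$.

**Example 2.8.** Let $f_n(k)=\frac12+\frac14\sin(\beta_nk/n)$ with $100\le\beta_n\le n$. We have $|\Delta^rf|\le\frac14(\beta_n/n)^r$, while $|\Delta f(k)|=\Omega(\beta_n/n)$ for some $k\in[n/4,3n/4]$. So $\Lambda_n=\Theta(\beta_n)$. Every order of growth between 1 and $\log n/\log\log n$ is therefore the optimal depth of some table.

The proof of theorem 2.4 uses the following ground form of a realization.

**Definition 2.9.** A *gate network* is a Bayesian network with $n$ input nodes and one output node. Each non-input node is one of the following:

- a *coin* of some fixed bias;
- an *if-then-else* of three parents;
- an *or* of its parents;
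- a *mean* gate, which copies a uniformly chosen parent.

Its *value* is the probability that the output is true, given the inputs. It is a *tree* if only input nodes have more than one child.

Introducing a node for each occurrence of a ground subformula, as in [7, section 4], turns a realization of depth $h$ into gate networks of size $n^{O(1)}$ and depth $O(h)$.

If the coins are rational, all values of a gate network have a common denominator: the product of the denominators of the coins and the fan-ins of the *mean* gates. Since $a!\,b!$ divides $(a+b)!$, polynomial size networks whose coins have small denominators have values with small denominators. Theorem 2.4 thus yields an exact criterion.

**Corollary 2.10.** A tame table has a direct realization with rational constants and error 0 iff it has small denominators and polylogarithmic roughness. Allowing auxiliary relations at bounded depth adds no further tame tables.

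## 3. Conditional proportions

Theorem 2.4 lets the predefined relations depend on the table. For the construct left open in [7], an order is enough. Let $[\phi\mid\psi]_{\mathbf w}$ be the proportion of tuples $\mathbf w$ satisfying $\phi$ among those satisfying $\psi$, and 0 if none satisfies $\psi$.

**Theorem 3.1.** For all first-order $R,S$-formulas $\phi(\mathbf v,\mathbf w)$ and $\psi(\mathbf v,\mathbf w)$, there is an elementary probability formula that equals $[\phi\mid\psi]_{\mathbf w}$ on every finite structure with a predefined linear order.

*Proof.* Order $U=D^{|\mathbf w|}$ lexicographically, where $D$ is the domain. In this proof let $n=|U|$ and $N=n^2$. Identify $U^2$, ordered lexicographically, with $\{1,\dots,N\}$, and $U$ with its first $n$ elements. If $X$ is first-order definable with parameters, then $|X\cap[1,i]|/i$ is an elementary formula in $i$, namely a *mean* under the constraint $u\le i$.

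We first represent $1/m$, where $m\ge1$ is the size of a definable set $B\subseteq U$. The case $m=1$ is first-order definable, so assume $m\ge2$. For $s\in\{0,1,2\}$ and $n\le j\le N$, put
$$Q_s(j)=\prod_{i=j+1}^{N}\frac{i-m}{i-s}=\prod_{i=j+1}^{N}\Big(1-\frac{m-s}{i-s}\Big),\qquad Q_s=Q_s(n).$$
These are elementary, because deleting the $s$ largest elements of $B$ leaves a definable subset of $[1,n-s]$ of size $m-s$. Cancellation gives
$$Q_0(j)=\frac jNQ_1(j),\qquad Q_0=\frac{Q_1}n,\qquad Q_1=\frac{Q_2}{n+1}.$$

Let $G=\frac1N\sum_{j=n+1}^NQ_1(j)$, which is elementary. Summing the identity $Q_0(j)-Q_0(j-1)=\frac mNQ_1(j)$ gives $1-Q_0=mG$. Therefore
$$\frac1m=G+\frac{Q_0}m=\frac1N\Big(\sum_{j=n+1}^NQ_1(j)+n\,\frac{Q_1}m\Big). \tag{2}$$
The right side is a mean of $N$ terms, so it suffices to represent $Q_1/m$. Applying the first equation of (2) $n-1$ times and multiplying by $Q_1$, we get
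$$\frac{Q_1}m=Q_2\cdot\frac n{n+1}\cdot\frac1n\Big(\sum_{t=0}^{n-2}GQ_0^t+Q_1^{n-1}\frac1{m\,n^{n-1}}\Big).$$
The last factor is a mean of $n$ terms. Only $1/(m\,n^{n-1})$ remains to be represented.

Reorder $U$ by moving the elements of $B$ to the front, and let $\rho(u)$ be the new rank of $u$. The new order is definable, so $\rho(u)/n$ is elementary. Since $\rho(\max B)=m$,
$$\frac1{m\,n^{n-1}}=\prod_{i=1}^n\frac1i\ \prod_{u\ne\max B}\frac{\rho(u)}n .$$
Thus $1/m$ is elementary.

Now let $A$ and $C$ be the sets defined by $\phi\wedge\psi$ and $\neg\phi\wedge\psi$, of sizes $a$ and $c$. Take the *noisy-or* over $u\in U$ of the formula with value $1/|C\cup(A\cap[1,u])|$ for $u\in A$, and 0 otherwise. For $a=0$ the result is 0. For $a\ge1$, the product familiar from reservoir sampling [16] gives
$$1-\prod_{i=1}^a\Big(1-\frac1{c+i}\Big)=\frac a{a+c}.\qquad\square$$

This also removes the restriction on the range of functional relations in [7, section 3.1.4]. Suppose the relations in $\psi$ do not depend on $\mathtt r$. Then the elementary formula
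$$F_{\mathtt r}(\mathbf v,\mathbf w)=\psi(\mathbf v,\mathbf w)\,\big(1-\textit{n-o}\{\mathtt r(\mathbf v,\mathbf u)\mid\mathbf u;\mathbf u<\mathbf w\}\big)\,[\mathbf u=\mathbf w\mid\psi(\mathbf v,\mathbf u)\wedge\mathbf u\ge\mathbf w]_{\mathbf u}$$
selects a uniformly distributed element of the random set defined by $\psi$, whenever that set is nonempty.

**Theorem 3.2.** Let $S=\emptyset$, and let $\mathtt x,\mathtt z$ be unary relations whose atoms have no parents. No elementary RRBN, even with real constants and auxiliary relations, satisfies $P(\mathtt y\mid x,z)=[\mathtt x(w)\mid\mathtt z(w)]_w$ for all instantiations over all sufficiently large domains.

*Proof.* The number of solutions of an equality constraint is an integer polynomial in $n$, determined by the equality type of the parameters. So the fan-in of every ground *mean* is given by one of finitely many such polynomials. Let $q$ be the product of the nonzero ones, and let $A\subseteq\mathbb R$ be the ring generated by 1 and the constants. When $q(n)\ne0$, all the conditional probabilities lie in $A[1/q(n)]$.

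By the Nullstellensatz, $A$ has a homomorphism into the algebraic numbers. Its image is integral over $\mathbb Z[1/N]$ for some $N\ge1$. Choose $n_0$ with $q(n_0)\neq0$, a prime $p\nmid Nq(n_0)$, and a large $n\equiv n_0\pmod p$.

Some instantiation has conditional proportion $1/p$. If $1/p\in A[1/q(n)]$, then $q(n)^j/p\in A$ for some $j$. This rational number would be integral over $\mathbb Z[1/N]$, and would hence belong to it. That contradicts $p\nmid Nq(n)$. $\square$

## 4. The lower bound

Both halves of theorem 2.4 use the same interpolation lemma. The *norm* of a polynomial is the sum of the absolute values of its coefficients.

**Lemma 4.1.** Let $w\geq1$, and suppose $|\Delta^rg(k)|\le\mu\,(r/(100w))^r$ for $1\le r\le w$. There is a real polynomial $P$ of degree at most $w$ such that $P(j/(2w))=g(k+j)$ for $0\le j\le w$, and $P-g(k)$ has norm at most $\mu/8$.

*Proof.* Take $P(z)=\sum_{r=0}^w\binom{2wz}r\Delta^rg(k)$. For $1\le r\le w$, the norm of $\binom{2wz}r$ is at most $(3w)^r/r!\le(3ew/r)^r$. Finally, $\sum_{r\ge1}(3e/100)^r<1/8$. $\square$

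Circuits have *not* gates, and *and* and *or* gates of unbounded fan-in. We use the main theorem of Tal [14] in the following weakened form. If a 0,1-valued function $C$ has a circuit of size $s\ge4$ and depth $d\geq1$, then its Fourier coefficients under the uniform distribution satisfy
$$\sum_{|T|\ge t}\widehat C(T)^2\le2\cdot2^{-t/\tau}\quad\text{for all }t,\qquad\text{where }1\le\tau=(\log s)^{O(d)}. \tag{3}$$
The implied constant is absolute.

Call $g:\{0,\dots,n\}\to[0,1]$ an *$(s,d)$-function* if some distribution over circuits of size at most $s$ and depth at most $d$ accepts every $x$ with probability $g(|x|)$.

**Lemma 4.2.** There is $1\le\lambda=(\log s)^{O(d)}$ such that every $(s,d)$-function satisfies
$$|\Delta^rg(k)|\le(r\lambda/\kappa(k))^r\qquad\text{for }1\le r\le\kappa(k)/4.$$

*Proof.* We start from a bound on higher influences of the kind given in [14]. For a set $A$ of $\rho\ge1$ variables, let $D_AC$ be the alternating sum of $C$ over the $2^\rho$ settings of $A$. It is integer valued, so
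$$E|D_AC|\le E(D_AC)^2=4^\rho\sum_{T\supseteq A}\widehat C(T)^2.$$
Put $\alpha=32\tau^2$. By (3) and $1-2^{-1/\tau}\ge1/(2\tau)$,
$$\sum_{|A|=\rho}E|D_AC|\le2\cdot4^\rho\sum_t\binom t\rho2^{-t/\tau}\le2\cdot4^\rho(2\tau)^{\rho+1}\le\alpha^\rho.$$
By convexity, the bound $\alpha^\rho$ also holds for averages of circuits.

Let $m=\lceil\kappa(k)/2\rceil$ and $\rho\in\{r,r+1\}$, so that $m+\rho\le\kappa(k)$. Set $k-m$ inputs to 1, leave $2m+\rho$ free, and set the others to 0. Let $Y$ be a binomial variable with parameters $2m$ and $\frac12$, minus $m$. For the restricted acceptance probability, each of the $\binom{2m+\rho}\rho$ sets $A$ contributes $E|\Delta^\rho g(k+Y)|$. Hence
$$E|\Delta^\rho g(k+Y)|\le\rho!\,\alpha^\rho/(2m)^\rho.$$

To pass from this average to the point $k$, write $\Delta^rg(k+Y)-\Delta^rg(k)$ as a telescoping sum. The term $\pm\Delta^{r+1}g(k+j)$ occurs with probability $P(Y>j)$ if $j\ge0$, and $P(Y\le j)$ if $j<0$. By unimodality, both are at most $mP(Y=j)$. Therefore
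$$|\Delta^rg(k)|\le E|\Delta^rg(k+Y)|+mE|\Delta^{r+1}g(k+Y)|\le\frac{r!\,\alpha^r}{(2m)^r}\Big(1+\frac{(r+1)\alpha}2\Big).$$
The claim follows with $\lambda=2\alpha^2$. $\square$

Condition (1) asks for more, since it is relative to the distance from 0 and 1. We obtain it by taking a power of $1-g$ and then a complex root.

**Lemma 4.3.** Let $0<\delta\le\frac12$. There is an integer $2\le L=(\log(s/\delta))^{O(d)}$ such that every $(s,d)$-function satisfies
$$|\Delta^rg(k)|\le\max\{\mu_g(k),\delta\}\,(rL/\kappa(k))^r\qquad\text{for }1\le r\le\kappa(k)/L.$$

*Proof.* Fix $k$ and write $\kappa=\kappa(k)$. Negating the circuits if necessary, assume $g(k)\le\frac12$. Let $\nu=\max\{g(k),\delta\}$ and $M=\lfloor1/(2\nu)\rfloor\ge1/(4\nu)$.

The function $G=(1-g)^M$ is the probability that $M$ independently drawn circuits all reject. It is thus an $(O(s/\delta),d+O(1))$-function, and $G(k)\ge\frac12$. Take an integer $\lambda$ from lemma 4.2 for these parameters. Put $L=800\lambda$ and $w=\lfloor\kappa/(100\lambda)\rfloor$. If $1\le r\le\kappa/L$, then $w\ge\kappa/(200\lambda)\ge r$.

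Lemma 4.1 applies to $G$ with $\mu=1$. The resulting polynomial satisfies $|P(z)-1|\le\frac58$ on the closed complex unit disc. So $\Psi=1-P^{1/M}$, with the principal root, is analytic there and real on $[-1,1]$. Also $\Psi(j/(2w))=g(k+j)$ for $0\le j\le w$.

The power series of $1-(1-u)^{1/M}$ has nonnegative coefficients, whence
$$|\Psi|\le1-(3/8)^{1/M}\le1/M\le4\nu.$$
Cauchy's estimate gives $|\Psi^{(r)}|\le4\nu\,r!\,2^r$ on $[0,\frac12]$. Consequently
$$|\Delta^rg(k)|\le(2w)^{-r}\,4\nu\,r!\,2^r\le4\nu(200\lambda r/\kappa)^r\le\nu(rL/\kappa)^r.\qquad\square$$

*Proof of theorem 2.4(a).* Turn a realization of depth $h$ into a gate network. Fixing all coins and all choices of *mean* gates leaves a Boolean circuit. Applying a uniformly random permutation to the inputs, we obtain an $(n^{O(1)},O(h))$-function $g$ with $|f-g|\le2^{-n}$.

Let $\delta=2^{-(\log n)^a}$, with $a\geq 1$, witness tameness. Lemma 4.3 gives $L=(\log n)^{O(h)}$. Minimizing over $r$ shows that
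$$(rL/(2\kappa))^r\ge e^{-2\kappa/(eL)}\ge2^{-n/2}.$$
Since $\delta\ge2^{-n/2}$, it follows that $|\Delta^r(f-g)|\le2^{r-n}\le\delta(rL/\kappa)^r$. Also $\mu_g\le2\max\{\mu_f,\delta\}$. Thus
$$|\Delta^rf(k)|\le3\max\{\mu_f(k),\delta\}\,(rL/\kappa(k))^r\qquad\text{for }1\le r\le\kappa(k)/L. \tag{4}$$

We claim that (1) holds with $12L$. If $\mu_f(k)>0$, this follows from (4) and tameness.

Suppose $\mu_f(k)=0$ and $1\le r\le\kappa(k)/(12L)$. All $j\in[k,k+r]$ have $\kappa(j)\ge6L$. If such a $j$ has $\mu_f(j)=0$, then (4) gives $|\Delta f(j)|\le\delta/2$, and tameness forces $f(j+1)=f(j)$. By induction $f$ is constant on $[k,k+r]$, so $\Delta^rf(k)=0$.

Hence $\Lambda_n\le12L=(\log n)^{O(h)}$. $\square$

## 5. The matching construction

Let $L=\Lambda_n$, $H=H_n$, $\eta=1/(4000L)$ and $K=n^{c+1}$, with $c\geq1$ an integer. We write $A\approx B$ for $|A-B|\le n^{O(1)}2^{-K}$. The letter $k$ denotes the number of true inputs.

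Call a gate network *cheap* if it has size $n^{O(1)}$ and depth $O(H)$, and, in case the sequence $H_n$ is bounded, is a tree. We also call its value cheap. For now, coins may have arbitrary real biases.

Every use of a subnetwork means a fresh copy, sharing only the inputs. Cheap values are then closed under a bounded number of rounds of complements, convex combinations, and products, *noisy-or*s and means of polynomially many terms.

The plan is as follows. We build a sharp step, average its translates to obtain a linear function on a short interval, and substitute this into the polynomial of lemma 4.1. The local pieces are then joined, and finally the remaining error is removed.

### 5.1. Sums and steps

**Lemma 5.1.** Let $G_1,G_2,\dots$ be polynomially many cheap values. Then the following are cheap:

(i) $\sum_ia_iG_i$, if all $a_i\ge0$ and $\sum_ia_i\le\frac34$;

(ii) $a_0+\sum_{i\geq1}a_iG_i$, if $\sum_{i\ge1}|a_i|\le\min\{a_0,1-a_0\}/8$.

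If the $a_i$ have small denominators, so do the new coins.

*Proof.* (i) Discard zero terms, and suppose $m\geq1$ terms remain. Let $N_i=\lceil4ma_i\rceil$, so that $\sum N_i\le4m$. Take the mean of $N_i$ copies of $(4ma_i/N_i)G_i$ for each $i$, padded with zeros to $4m$ terms.

(ii) By complementing, assume $a_0\le\frac12$. For negative $a_i$, write $a_iG_i=|a_i|(1-G_i)-|a_i|$. The constant term stays nonnegative, and the total weight is at most $\frac9{16}$. Apply (i). $\square$

The next lemma is classical; cf. [1,5,6].

**Lemma 5.2.** Threshold functions of $m\le(L\log n)^{O(1)}$ bits have circuits of size $n^{O(1)}$ and depth $O(H)$. For $t\le2L$, the indicators of $k\ge t$ and of $n-k\ge t$ are cheap, using only coins of bias 0 and 1.

*Proof.* Take a threshold circuit of fan-in 2, size $m^{O(1)}$ and depth $O(\log m)$. Cut it into layers of depth $\lfloor\log\log n\rfloor$. Each output of a layer depends on at most $\log n$ inputs of that layer, and so has a disjunctive normal form of polynomial size. This proves the first claim.

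The pairwise differences of $t$ positions in $[1,n]$ have at most $t^2\log n$ prime divisors altogether. So $k\ge t$ iff, for one of the first $\lfloor t^2\log n\rfloor+1$ primes, the true inputs occupy at least $t$ residue classes. Apply the first claim to the indicators of the occupied classes. For $n-k$, negate the inputs. A deterministic circuit of bounded depth unfolds into a tree of polynomial size. $\square$

A *device* is a gate network without inputs in which some coins have a common variable bias $u$. The value of a cheap device is a polynomial in $u$ of degree $n^{O(1)}$. Substituting a cheap value for $u$ gives a cheap value.

The following is amplification in the manner of [1,2,12,15].

**Lemma 5.3.** For every $\theta\in[\frac1{2n},\frac12]$ there is a cheap device $\mathit{step}_\theta$ whose value is $\approx0$ for $u\le(1-\eta/8)\theta$ and $\approx1$ for $u\ge(1+\eta/8)\theta$.

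*Proof.* For $0<\vartheta\le1$, let $N=\lceil1/\vartheta\rceil$ and $\gamma=1-2^{-1/N}\le\vartheta$. Put
$$O_\vartheta(u)=1-(1-\gamma u/\vartheta)^N,$$
a *noisy-or* of $N$ terms. Write $t=u/\vartheta$. Bernoulli's inequality gives $O_\vartheta\ge1-2^{-t}$ for $t\ge1$, and $O_\vartheta\le1-2^{-t}$ for $t\le1$. Hence $O_\vartheta-\frac12$ has the sign of $t-1$, and absolute value at least $\min\{|t-1|,1\}/4$.

So $O_\theta$ sends the two ranges of $u$ to opposite sides of $\frac12$, with a gap of at least $\eta/32$. We next enlarge this gap to $\frac18$.

If $H_n$ is unbounded, take the majority of $O(\eta^{-2})$ copies, using lemma 5.2 and Chebyshev's inequality.

If $H_n$ is bounded, use the tree $A_w(u)=O_{2^{-w}}(u^w)$. Here $t=(2u)^w$, and $|u-\frac12|=\zeta$ implies $|t-1|\ge\min\{w\zeta,\frac12\}$. Thus $A_w$ turns a gap $\zeta$ into a gap of at least $\min\{w\zeta/4,\frac18\}$. As $1/\eta$ is now polylogarithmic, boundedly many applications with $w=\lceil\log n\rceil$ suffice.

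In both cases, apply $A_w$ once more, with $w=O(\log n)$ chosen so that $(5/4)^w\ge2K$. The two ranges now give values at most $\frac12$ and at least $1-2^{-2K}$. Take the $K$-th power. $\square$

### 5.2. Local pieces

We know little about the shape of a step inside its transition zone. Averaging over translates makes that shape irrelevant.

**Lemma 5.4.** Let $a\ge0$ and $d\ge1$ be integers with $a+d\le n$ and $\eta\kappa(a)\le d$. There is a cheap $Z$ with
$$Z(k)\approx\frac{k-a+d}{6d}\qquad\text{for }a\le k\le a+d.$$

*Proof.* Suppose first that $\eta a\le d$. Let $B=a+3d$ and $\sigma(v)=\mathit{step}_{B/(6n)}(v/(6n))$. Since $\eta B/8\le d/2$, we have $\sigma\approx0$ on $[0,B-d/2]$ and $\sigma\approx1$ on $[B+d/2,6n]$. Define
$$\beta=B+\frac d2-\int_{B-d/2}^{B+d/2}\sigma(v)\,dv,\qquad t_0=\beta-a-2d.$$
Then $|\beta-B|\le d/2$ and $d/2\le t_0\le3d/2$.

For $a\le k\le a+d$, the interval $[k+t_0,k+t_0+3d]$ lies in $[0,6n]$ and contains $[B-d/2,B+d/2]$. Therefore
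$$\frac1{3d}\int_{t_0}^{t_0+3d}\sigma(k+t)\,dt\approx\frac{k+t_0+3d-\beta}{3d}=\frac{k-a+d}{3d}. \tag{5}$$

The integrand is a polynomial in $t$ of degree $n^{O(1)}$. By Gaussian quadrature, the left side equals a convex combination of $n^{O(1)}$ values $\sigma(k+t_i)$, with weights and nodes $t_i\in[t_0,t_0+3d]$ independent of $k$. Each of these values is cheap, because
$$\frac{k+t_i}{6n}=\frac16\cdot\frac kn+\frac56\cdot\frac{t_i}{5n}.$$
By lemma 5.1(i), half of the combination is cheap. This is $Z$.

If instead $\eta(n-a)\le d$, apply (5) to $n-k$ and $n-a-d$ in place of $k$ and $a$. Replacing $\sigma$ by $1-\sigma$ in the integral again gives $(k-a+d)/(3d)$, and we conclude as before. $\square$

Let $\ell(k)=\ln\frac{k+1}{n-k+1}$. In this coordinate, the intervals that we can handle all have the same length.

**Lemma 5.5.** If $\ell$ varies by at most $6\eta$ on $W\subseteq\{0,\dots,n\}$, then there is a cheap $F_W$ with $F_W\approx f$ on $W$.

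*Proof.* For $|W|\le1$, use a coin. Otherwise let $a=\min W$ and $b=\max W$. Both $\frac{b+1}{a+1}$ and $\frac{n-a+1}{n-b+1}$ are at most $e^{6\eta}\le1+7\eta$. Hence
$$1\le b-a\le d:=\lfloor7\eta(\kappa(a)+1)\rfloor.$$
It follows that $d\ge\eta\kappa(a)$ and $\kappa(a)-d\ge d(\frac1{7\eta}-2)\ge300Ld$. In particular, lemma 5.4 provides $Z$.

With $w=3d$ we have $\kappa(a-d)\ge100Lw$. By (1), lemma 4.1 applies to $f$ at the point $a-d$, with $\mu=\mu_f(a-d)$. Let $P$ be the resulting polynomial. The powers of $Z$ up to $Z^w$ are cheap, so $P(Z)$ is cheap by lemma 5.1(ii). Since $|P'|\le w$ on $[0,1]$, we have $P(Z(k))\approx f(k)$ for $k\in W$. $\square$

### 5.3. Joining the pieces

**Lemma 5.6.** There is a cheap network, with coins of small denominators, whose value $F$ depends only on $k$ and satisfies $F\approx f$ everywhere.

*Proof.* For each real $b$ there is a cheap $U_b$ that is $\approx0$ when $\ell(k)\le b-\eta$ and $\approx1$ when $\ell(k)\ge b+\eta$.

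To see this for $-\ln(n+1)\le b\le0$, let $\theta=e^b/(1+e^b)$ and $p=(k+1)/(n+2)$. The value $p$ is the mean of the inputs, one 0 and one 1. Since $\theta\le\frac12$, the two conditions on $\ell(k)$ imply
$$p/\theta\le1-\tanh(\eta/2)\qquad\text{and}\qquad p/\theta\ge1+\tanh(\eta/2),$$
respectively. So take $U_b=\mathit{step}_\theta(p)$. For $b<-\ln(n+1)$ take $U_b=1$, and for $b>0$ take $U_b(k)=1-U_{-b}(n-k)$.

For integers $i$ with $|i|\le1+\eta^{-1}\ln(n+1)$, define a narrow and a wide window:
$$B_i=U_{(i-2)\eta}(1-U_{(i+2)\eta}),\qquad C_i=U_{(i-4)\eta}(1-U_{(i+4)\eta}).$$
In terms of the distance $|\ell(k)-i\eta|$:

- $B_i\approx1$ up to distance $\eta$, and $B_i\approx0$ from distance $3\eta$ on;
- $C_i\approx1$ up to distance $3\eta$, and $C_i\approx0$ from distance $5\eta$ on.

Let $F_i$ be given by lemma 5.5 for $\{k:|\ell(k)-i\eta|\le3\eta\}$. For $j=0,\dots,7$, put
$$T_j=\textit{n-o}\{B_i\mid i\equiv j\bmod8\},\qquad V_j=\textit{n-o}\{C_iF_i\mid i\equiv j\bmod8\}.$$

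Fix $k$ and $j$. If some $i\equiv j$ has $|\ell(k)-i\eta|<3\eta$, then all other wide windows of that class are $\approx0$, and $V_j\approx f$. Otherwise $T_j\approx0$. In either case $T_j(V_j-f)\approx0$. Moreover, $T_j\approx1$ for at least one $j$.

Eight nested convex combinations give the cheap value $F=\sum_jT_jV_j\prod_{i<j}(1-T_i)$. It satisfies
$$F-f=\sum_jT_j(V_j-f)\prod_{i<j}(1-T_i)-f\prod_j(1-T_j)\approx0.$$

Finally, round all coins to multiples of $2^{-K}$. By coupling, the value changes by at most $2^{-K}$ per coin. The inputs enter only through means of all inputs, or of all their negations, with constants adjoined. So the value still depends only on $k$. $\square$

### 5.4. Back to probability formulas

**Lemma 5.7.** A sequence of cheap networks whose coins have small denominators can be turned into a realization with the same values, rational constants and depth $O(H)$. If $H_n$ is bounded, the realization is direct.

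*Proof.* We first remove the coins. Let $q$ be a bias with $M!\,q\in\mathbb Z$, where $M=n^{O(1)}$. By complementing, assume $q\le\frac12$. In the factorial number system,
$$2Mq=c_0+\sum_{i=2}^M\frac{c_i}{i!},\qquad0\le c_0\le M,\quad0\le c_i<i.$$
So $q$ is the mean of $c_0$ ones, the numbers $c_i/i!$, and enough zeros to make $2M$ terms. Each $c_i/i!=\frac{c_i}i\prod_{j<i}\frac1j$ is a product of means of zeros and ones. Thus every coin can be replaced by a polynomial size tree of bounded depth over the constants 0 and 1.

Now code the nodes by tuples $\mathbf v$ of a fixed length. We use the following predefined relations:

- $\mathit{One}$ and $\mathit{Out}$ mark the constants 1 and the output;
- $\mathit{In}(w,\mathbf v)$ says that $\mathbf v$ is the input node for the element $w$;
- $E_{or}$ and $E_{mean}$ contain the edges into *or* and *mean* gates;
- $E_1,E_2,E_3$ contain the edges into the three positions of *if-then-else* gates.

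Introduce one auxiliary relation $\mathtt h$, and write $N_*=\textit{n-o}\{\mathtt h(\mathbf u)\mid\mathbf u;E_*(\mathbf u,\mathbf v)\}$. Let $F_{\mathtt h}(\mathbf v)$ be the *noisy-or* of the five formulas
$$\mathit{One}(\mathbf v),\qquad\textit{n-o}\{\mathtt x(w)\mid w;\mathit{In}(w,\mathbf v)\},\qquad N_{or},$$
$$\mathit{mean}\{\mathtt h(\mathbf u)\mid\mathbf u;E_{mean}(\mathbf u,\mathbf v)\},\qquad N_1N_2+(1-N_1)N_3.$$
Only the formula belonging to the type of $\mathbf v$ can be nonzero. Together with $F_{\mathtt y}=\textit{n-o}\{\mathtt h(\mathbf v)\mid\mathbf v;\mathit{Out}(\mathbf v)\}$, this RRBN reproduces the gate network and increases its depth by at most 2.

If $H_n$ is bounded, the networks are trees of depth at most some constant $d$. In a tree, the parents of a gate are independent given the inputs. So $F_{\mathtt h}$ also computes the probability of a node from the probabilities of its parents. Substitute $F_{\mathtt h}$ for $\mathtt h$ in $F_{\mathtt y}$ a total of $d+1$ times, and then replace $\mathtt h$ by 0. This gives a direct realization. $\square$

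*Proof of theorem 2.4(b).* Combine lemmas 5.6 and 5.7. $\square$

*Proof of theorem 2.4(c).* Let $\Gamma=\{k:\kappa(k)\ge2L\}$. By lemma 5.2, we can recognize $\Gamma$ and each $k\notin\Gamma$ deterministically. For $k\notin\Gamma$ we output a coin of bias $f(k)$. It remains to be exact on $\Gamma$.

On $\Gamma$, condition (1) gives $|\Delta f(k)|\le\mu_f(k)/2$. So either $f$ is constantly 0 or constantly 1 there, and we are done, or $\mu_f>0$ throughout $\Gamma$. In the latter case, tameness gives $\mu_f\ge\varepsilon:=2^{-n}$ on $\Gamma$.

Put $\tilde f=(f-\varepsilon/2)/(1-\varepsilon)$ on $\Gamma$, and $\tilde f=0$ elsewhere. On $\Gamma$ we have $\mu_{\tilde f}\ge\mu_f/(2(1-\varepsilon))$. Differences at $k$ of order $1\le r\le\kappa(k)/(4L)$ involve only points of $\Gamma$. Hence $\tilde f$ satisfies (1) with $4L$.

The construction of lemma 5.6 used only condition (1), not the minimality of $L$. Running it for $\tilde f$ with $4L$ and $K=n^2$ yields a cheap $F\approx\tilde f$. Define $\xi(k)=0$ outside $\Gamma$, and on $\Gamma$ by
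$$f(k)=(1-\varepsilon)F(k)+\varepsilon\big(\tfrac12+\xi(k)\big). \tag{6}$$
Then $|\xi|\le n^{O(1)}2^{n-n^2}$. Since $f$ and $F$ have small denominators, so does $\xi$.

Newton's formula writes $\xi(k)=\sum_{r=0}^n\binom{nz}r\Delta^r\xi(0)$ as a polynomial in $z=k/n$. Its coefficients have small denominators. Its norm is at most
$$\max|\xi|\sum_r\frac{2^r(2n)^r}{r!}\le e^{4n}\max|\xi|\le\tfrac1{16}.$$
By lemma 5.1(ii), $\frac12+\xi(k)$ is exactly the value of a cheap network whose coins have small denominators. The same then holds for the convex combination (6). Apply lemma 5.7. $\square$

For larger errors, tameness is not needed.

**Corollary 5.8.** Let $2^{-(\log n)^{O(1)}}\le\varepsilon_n\le\frac12$ and $h_n\ge1$. An arbitrary table has a realization of depth $O(h_n)$ and error $O(\varepsilon_n)$ iff it is uniformly within $O(\varepsilon_n)$ of a table of roughness $(\log n)^{O(h_n)}$.

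*Proof.* Sufficiency follows from theorem 2.4(b). For necessity, symmetrize the realization as in the proof of (a), obtaining $g$. Then $g'=(1-\varepsilon_n)g+\varepsilon_n/2$ is also an $(n^{O(1)},O(h_n))$-function, and $\mu_{g'}\ge\varepsilon_n/2$. Apply lemma 4.3 with $\delta=\varepsilon_n/2$. $\square$

## 6. Conclusion

For tame tables, roughness determines, up to a constant factor, how much recursion *noisy-or* and *mean* need to simulate a multilinear combination function with error $2^{-n}$. Whatever can be done for such tables at bounded depth can be done in one formula. Beyond that there is a strict hierarchy, which ends at depth $\log n/\log\log n$. On ordered domains, conditional proportions and uniform choice from a random set need no further primitives, so the inference method of [7] applies to them unchanged.

Two limits of these results remain. The general construction stores information about the table in the predefined relations, and we have not determined which tables are realizable from an order alone. Also, for tables that are not tame, we have the upper bound and corollary 5.8, but no matching lower bound at exponential precision.
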